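# Disguises in Fine-Tuning

Claude

*Autonomous unpublished manuscript*

### Flats, Brackets, and Spin Factors

**Abstract.** Some fine-tuning methods with different descriptions produce exactly the same weights on every sequence of minibatch losses. LoRA+ and LoRA with a rescaled α are the standard example. We determine all such coincidences between real-analytic parametrisations, under Adam and under SGD with momentum. Adam is rigid. Once parameters that never move are deleted and parameters that always move together are merged, two methods train identically only if they differ by a permutation, rescaling and translation of coordinates. For positive ε, agreement at one constant learning rate already forces this. Under momentum, the complete invariant is the list of iterated gradient brackets at the starting point. For quadratic methods, with or without momentum, that list reduces to a Jordan algebra with a linear functional. Here rigidity can fail, and we identify exactly when: the algebra must have a spin factor on at least five generators, or on four with a non-pure functional. LoRA has no such factor. Quaternion multiplication does, and gives two non-isomorphic methods that SGD cannot tell apart.

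## 0. Thesis

> *Can one hear the formula of a method?*
> after Kac

Li, Sha, Yang and Shi [1] treat a fine-tuning method as a pointed map

$$\rho:(Q,q_0)\longrightarrow(\Theta,\theta_0)$$

from trainable parameters to weights. They call two methods *dynamically equivalent* when every loss gives the same weight trajectory. Their main sources of equivalences are a torus of block rescalings, extending an observation of Schulman et al. [2], and the part of a method's gauge group that the optimizer respects.

Each of these equivalences starts from a known change of parameters. We ask the converse question: **if two methods always train to the same weights, must there be a change of parameters at all?** The two methods may have unrelated formulas and different numbers of parameters, and only the weights are observed. The answer depends on the optimizer.

### Contributions

1. **Adam sees the formula** (Theorem II.3). Two analytic methods are equivalent under Adam exactly when their cores agree up to a signed permutation of rescaled coordinates. This is a converse to the torus and gauge theorems [1, Thms III.10, III.12], and it assumes no relation between the methods in advance.

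2. **All LoRA starts, classified** (Corollary II.4). At fixed hyperparameters, the complete Adam invariant of a LoRA initialisation is its multiset of nonzero rank channels up to sign. This includes the degenerate starts of the second open problem of [1]. The case $B_0=0$, $A_0$ of full rank and $\varepsilon=0$ is [1, Cor. III.13].

3. **Momentum sees the brackets** (Theorem III.2). Two analytic methods are equivalent under heavy-ball SGD exactly when their iterated gradient brackets agree at the start.

4. **Exotic disguises come from spin factors** (Theorems IV.2 and IV.3). We classify quadratic methods under SGD and determine which have an equivalent quadratic partner that no isometry explains. The structure theory of Jordan algebras used here is classical.

### How to read this paper

Exposé I fixes the setting, Exposé II treats Adam, and Exposés III and IV treat SGD. Limits and related work follow. Appendix A quotes the external results, and Appendix B contains all proofs.

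## I. Disguises

Weight space $\Theta$ is a finite-dimensional Euclidean space. Throughout, $Q\subseteq\mathbb R^N$ is open and convex, $\rho$ is real-analytic, and all methods start at the same $\theta_0$. Methods with singularities, such as DoRA or Householder adaptation, are restricted to a ball around $q_0$. Optimizers start from zero state and use no weight decay, clipping or dropout.

**Definition I.1 (signals; equivalence).** A *signal* is a sequence $g_1,g_2,\ldots\in\Theta$. At step $t$ the optimizer receives $D\rho(q_{t-1})^\top g_t$. A *schedule* is a sequence $\varphi_t\ge0$ multiplying all learning rates.

Two methods, each with its own learning rates, are *equivalent*, or *disguises* of each other, if every signal gives them the same weights at every step, for as long as both stay in their domains. They share the schedule and the momentum coefficients.

This is the same as agreement on every sequence of minibatch losses. The linear losses $\langle g_t,\cdot\rangle$ produce any signal. Conversely, two runs at the same weight receive the same weight gradient, so agreement on signals gives agreement on losses by induction.

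**Observation I.2 (the sum).** Under a signal, a run of the sum

$$M\oplus M':(q,q')\longmapsto\rho(q)+\rho'(q')-\theta_0$$

is the pair of runs of $M$ and $M'$. Hence $M$ and $M'$ are equivalent exactly when $\rho(q)-\rho'(q')$ vanishes wherever the sum can go from its start.

## II. Adam sees the formula

We use Adam [3] with bias correction, $\beta_1,\beta_2\in(0,1)$, rates $\eta_i>0$ and constants $\varepsilon_i\ge0$, one for each coordinate. The results hold in each of two regimes.

- **(E)** Every $\varepsilon_i$ is positive, and only the constant schedule $\varphi_t=1$ is used.
- **(Z)** Every $\varepsilon_i$ is zero, with $0/0=0$. All schedules are allowed, and equivalence means agreement for each of them.

Pass to the *standard coordinates*

$$x_i=(q_i-q_{0,i})/\eta_i,\qquad w_i=\eta_i\varepsilon_i ,$$

keeping the names $\rho$ and $Q$. In these coordinates Adam starts at $0$, has unit rates, and has $w_i$ in place of $\varepsilon_i$. This step divides out the rescaling torus.

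**Definition II.1 (stable flats).** A *flat* is a subspace $F\subseteq\mathbb R^N$ cut out by equations of the forms $x_i=0$ and $x_i=\pm x_j$. A coordinate is *frozen* if it vanishes on $F$. Two other coordinates are *tied with sign $\sigma$* if $x_i=\sigma x_j$ on $F$.

The flat is *stable* if, throughout $F\cap Q$,

$$\partial_i\rho=0\quad(i\text{ frozen}),\qquad \partial_i\rho=\sigma\lambda_{ij}\,\partial_j\rho\quad(i,j\text{ tied with sign }\sigma),$$

with constants $\lambda_{ij}>0$. In regime (E) we require $\lambda_{ij}=w_i/w_j$.

Adam's step is odd in the gradient history, and it is unchanged when that history and $\varepsilon$ are scaled together. By induction, a run never leaves a stable flat. Nothing else confines it.

**Proposition II.2 (reach from a given start).** There is a stable flat $F$ such that an analytic function on $Q$ vanishes at all reachable parameters if and only if it vanishes on $F\cap Q$. This $F$ lies in every stable flat.

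The *core* of a method is its restriction to $F$. It has one coordinate for each class of tied coordinates, and the $w$ of a class is the sum of its $w_i$. A method is *reduced* if $F=\mathbb R^N$.

**Theorem II.3 (rigidity of Adam).** Every method is equivalent to its core, which is reduced. Two reduced methods are equivalent if and only if they have the same number of parameters and, in standard coordinates,

$$\rho'(Px)=\rho(x)\quad\text{near }0$$

for a signed permutation matrix $P$ that matches coordinates with equal $w$.

> **What this explains.** Under Adam, every exact identity between analytic methods is built from four moves: translating coordinates, rescaling them, permuting them with signs, and adding frozen or duplicated ones. The criterion mentions neither $\beta_1,\beta_2$ nor the schedule. In regime (E), agreement at one setting therefore gives agreement at all of them.

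For LoRA [4], $\rho(B,A)=W_{\rm res}+sBA$ with $s>0$. Its $k$-th *channel* is the pair $(Be_k/\eta_B,\ A^\top e_k/\eta_A)$. We give each factor one rate and one $\varepsilon$. A start is *simple* if its channels are nonzero and pairwise distinct up to sign.

**Corollary II.4 (LoRA).** Let the weight be $m\times n$ with $m,n\ge2$.

(a) With the same hyperparameters, two LoRA starts of any ranks are equivalent if and only if their nonzero channels agree up to order and sign.

(b) With arbitrary hyperparameters, two simple starts are equivalent if and only if their channels agree up to order and sign and they have the same

$$s\eta_A\eta_B,\qquad\eta_A\varepsilon_A,\qquad\eta_B\varepsilon_B .$$

(c) Rank-$r$ LoRA with a simple start is reduced. So every analytic disguise of it has at least $r(m+n)$ parameters.

> **What this explains.** The $r^2$ gauge parameters of LoRA add nothing to its image. By (c), none of them can be removed without changing how it trains under Adam.

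## III. Momentum sees the brackets

From now on $Q=\mathbb R^N$. A constant learning-rate matrix $\Lambda\succ0$ is absorbed by the change of variables $q\mapsto\Lambda^{-1/2}q$. With $f_g=\langle g,\rho\rangle$, SGD with momentum $\alpha\in[0,1)$ is

$$\mu_t=\alpha\mu_{t-1}+\nabla f_{g_t}(q_{t-1}),\qquad q_t=q_{t-1}-\varphi_t\mu_t .$$

**Definition III.1 (brackets).** Put $\Gamma(f,h)=\langle\nabla f,\nabla h\rangle$. A *bracket word* $W$ is a finite binary tree with leaves labelled by elements of $\Theta$. It defines a function $W_\rho$ on $Q$ by placing $f_g$ at each leaf $g$ and applying $\Gamma$ at each internal vertex.

**Theorem III.2 (the complete invariant under momentum).** The following are equivalent.

(a) $M$ and $M'$ are equivalent for one $\alpha\in(0,1)$ and the constant schedule.

(b) $W_\rho(q_0)=W_{\rho'}(q_0')$ for every bracket word $W$.

(c) $M$ and $M'$ are equivalent for every $\alpha\in[0,1)$ and every schedule.

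> **What this explains.** Words with two leaves give the cometric $D\rho\,D\rho^\top$, whose agreement is the first-order equivalence of [1]. The longer words supply exactly what is missing from it.

## IV. Quadratic methods and spin factors

**Definition IV.1 (the algebra of a method).** A method is *quadratic* if $f_g(q)=\text{const}+\tfrac12\langle q,H_gq\rangle$ with $H_g$ symmetric. LoRA at any start is quadratic, as are VeRA, KronA and HiRA.

Let $J$ be the smallest linear space containing all $H_g$ and closed under $S\circ T=\tfrac12(ST+TS)$. Put $\omega(S)=\langle q_0,Sq_0\rangle$. The method is *minimal* if the vectors $H_{g_1}\cdots H_{g_l}q_0$, $l\ge1$, span $\mathbb R^N$.

Every quadratic method is equivalent to a minimal one. Indeed, the span $E$ of those vectors is invariant under all $H_g$, and every $H_g$ kills the component of $q_0$ in $E^\perp$. So we may restrict to $E$ and project $q_0$ onto it.

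**Theorem IV.2 (the complete invariant of a quadratic method).** Fix $\alpha\in[0,1)$ and the constant schedule. Two minimal quadratic methods are equivalent if and only if there is a Jordan isomorphism $\pi:J\to J'$ with

$$\pi(H_g)=H'_g\quad\text{for all }g,\qquad\omega'\circ\pi=\omega .$$

Call such a pair *exotic* if there is no orthogonal $U$ with $Uq_0=q_0'$ and $\rho'\circ U=\rho$.

The algebra $J$ is a direct sum of simple ideals. An ideal is a *spin factor on $k\ge2$ generators* if it is spanned by its unit $e$ and matrices $P_1,\dots,P_k$ with $P_i\circ P_j=\delta_{ij}e$. On such an ideal $\sum_i\omega(P_i)^2\le\omega(e)^2$. We call $\omega$ *pure* there if equality holds.

**Theorem IV.3 (where exotic disguises live).** A minimal quadratic method has an exotic disguise if and only if one of the simple ideals of $J$ is

- a spin factor on $k\ge5$ generators, or
- a spin factor on $4$ generators on which $\omega$ is not pure.

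For LoRA with $m+n\ge3$ and a nonzero start, $J$ is the algebra of all real symmetric matrices of size $m+n$. So it has no exotic disguise.

**Proposition IV.4 (a quaternionic pair).** Let $\rho(b,a)=\theta_0+ba$ for quaternions $b,a$. The starts $(0,1)$ and $(1,0)$ are equivalent under SGD with unit rates, for every momentum and schedule. Yet no diffeomorphism $h$ satisfies $\rho\circ h=\rho$ and $h(0,1)=(1,0)$. Under Adam they are inequivalent.

> **What this explains.** The atlas [1] shows that isomorphic methods can train differently. Under SGD the reverse also happens: minimal methods can train identically without being isomorphic. Under Adam this is impossible for reduced methods.

## V. What is open

These results concern exact agreement on all losses. They do not bound the gap between inequivalent methods on a particular dataset, and we report no experiments. Three questions remain.

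1. What is the classification for Adam with $\varepsilon=0$ at one fixed schedule, or with weight decay?
2. Beyond degree two, does equivalence under plain SGD imply equivalence under momentum?
3. Theorem IV.3 compares LoRA with quadratic methods. Can a non-quadratic analytic method disguise LoRA under SGD in an essentially different way?

## VI. Related work

**Known disguises.** Scaling symmetries of parametrisations appear in Yang and Hu [5]. The LoRA case is in [2], and the multihomogeneous case in [1]. Singh [6], Mohammadigohari and Camps-Valls [7] and Kim [8] test whether Adam commutes with given rotations or rescalings. In those works the transformation is part of the hypothesis. In Theorem II.3 its existence is the conclusion.

**Conservation laws and invariant sets.** Marcotte, Gribonval and Peyré [9, 10] study functions conserved from every start, for gradient, momentum and sign flows. The function in Observation I.2 is constant from one special start only, so the absence of conservation laws would not settle our question. Stable flats resemble the symmetry-induced invariant subspaces of Ziyin [11] and the synchrony subspaces of coupled networks [12].

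**Control theory.** Running two systems side by side is standard in realisation theory [13]. The bracket $\Gamma$ is the Beltrami bracket of gradient control systems, whose realisations are studied by Cortés, van der Schaft and Crouch [14]. The double commutator in the proof of Theorem III.2 is the symmetric-product identity of Lewis and Murray [15].

**Jordan algebras.** Mendes and Radeschi [16] use the fact that quadratic forms closed under $\Gamma$ form a Jordan algebra. In their work spin factors correspond to Clifford foliations, most of which do not come from a group action. Theorem IV.3 is a counterpart of that phenomenon for training dynamics.

## VII. Conclusion

Weight trajectories under Adam determine an analytic method up to the evident changes of coordinates. Under SGD with momentum they determine only its brackets. For quadratic methods the brackets recover the method up to isometry, apart from the spin factors of Theorem IV.3.

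## Appendix A. Auxiliary results

**A.1 (structure; [17, 18]).** A Jordan algebra of real symmetric matrices is a direct sum of simple ideals, whose units are mutually orthogonal projections. Each ideal is isomorphic to $\mathbb R$, to a spin factor, or to the Hermitian $n\times n$ matrices over the reals, complex numbers or quaternions with $n\ge3$.

**A.2 (reversibility; [18, §5.3]).** If such a simple ideal is not a spin factor, it contains $S_1\cdots S_l+S_l\cdots S_1$ whenever it contains $S_1,\dots,S_l$.

**A.3 (the linearised Jordan identity).** With $L_XS=X\circ S$, direct expansion gives

$$L_{(X\circ Z)\circ Y}=L_{X\circ Y}L_Z+L_{Y\circ Z}L_X+L_{Z\circ X}L_Y-L_XL_YL_Z-L_ZL_YL_X .$$

## Appendix B. Deferred proofs

### B.1. Proposition II.2

For a tuple $c=(c_1,\dots,c_N)$ of vectors in $\Theta$, let $F(c)$ be the flat on which $x_i=0$ whenever $c_i=0$, and $x_i=\sigma x_j$ whenever $c_i=\sigma c_j$. Inequations persist under perturbation, so

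$$F(c')\supseteq F(c)\quad\text{for all }c'\text{ near }c.\tag{1}$$

Call $g$ *generic* for $c$ if the numbers $\langle c_i,g\rangle$ vanish, or agree up to sign, only when the $c_i$ do. This excludes finitely many hyperplanes. Operations on vectors in $\mathbb R^N$ are entrywise.

It suffices to find a stable $F$ such that every analytic function vanishing on the reachable set vanishes on $F\cap Q$. Runs stay in stable flats, which gives the converse. Applying the statement to linear functions then shows that $F$ lies in every stable flat.

#### Regime (E)

The idea is to continue the waiting time between two gradients analytically to zero. Two opposite gradients then cancel in the first moment and add in the second.

Put $c_i(x)=\partial_i\rho(x)/w_i$ and $F_x=F(c(x))$. Write $\alpha=\beta_1$, $\beta=\sqrt{\beta_2}$ and $\kappa=\sqrt{1-\beta_2}$. For a fixed $g$ let $\gamma_i(x)=\langle c_i(x),g\rangle$. Without bias correction, a step with signal $ag$ is

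$$\mu\leftarrow\alpha\mu+(1-\alpha)a\gamma(x),\qquad V\leftarrow\sqrt{\beta^2V^2+\kappa^2a^2\gamma(x)^2},\qquad x\leftarrow x-\frac{\mu}{1+V}.\tag{2}$$

Call $y\in Q$ a *rest point* if $(y,0,0)$ is a limit of states $(x,\mu,V)$ of actual runs at times tending to infinity. The zero signal shows that $0$ is a rest point.

The bias factors tend to $1$, and a step is continuous in the state and in those factors. So if (2), started at a rest point, stays in $Q$ and converges to $(y',0,0)$ with $y'\in Q$, then $y'$ is a rest point.

**Step 1.** *If an analytic function $e$ vanishes at all rest points near a rest point $y$, then $de_y$ vanishes on $F_y$.*

Take $g$ generic for $c(y)$ and small nonzero numbers $a,a'$. From $(y,0,0)$, feed (2) the signal $ag$, then $k-1$ zeros, then $a'g$, then zeros forever. Define

$$\psi(z)=\sum_{l\ge0}\frac{\alpha^l}{1+\beta^lz}.$$

This function is analytic for $z>-1$, and its Taylor coefficients $(-1)^n/(1-\alpha\beta^n)$ at $0$ are all nonzero. Put $\mu_1=(1-\alpha)a\gamma(y)$ and $V_1=\kappa|a\gamma(y)|$, and set

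$$\begin{aligned}
z(\xi,\zeta)&=y-\mu_1\psi(V_1)+\xi\mu_1\psi(\zeta V_1),\\
\mu_2&=\xi\mu_1+(1-\alpha)a'\gamma(z),\\
V_2&=\sqrt{\zeta^2V_1^2+\kappa^2a'^2\gamma(z)^2},\\
Y(\xi,\zeta)&=z-\mu_2\psi(V_2).
\end{aligned}$$

Summing the steps shows that the position after $k$ steps is $z(\alpha^k,\beta^k)$ and that the run converges to $Y(\alpha^k,\beta^k)$. The whole run stays within $O(|a|+|a'|)$ of $y$, uniformly in $k$. Hence

$$e\big(Y(\alpha^k,\beta^k)\big)=0\qquad(k\ge1).\tag{3}$$

If $\gamma_i(y)\ne0$, then $\gamma_i(z)\ne0$, so $V_{2,i}$ is analytic near the square $[0,1]^2$. If $\gamma_i(y)=0$, then $V_{2,i}=\kappa|a'|\,|\gamma_i(z)|$. For these coordinates, choose signs $\sigma_i$ such that $|\gamma_i(z)|=\sigma_i\gamma_i(z)$ holds simultaneously at $(\alpha^k,\beta^k)$ for infinitely many $k$. Substitute $\sigma_i\gamma_i(z)$ for the absolute value. Then $H=e\circ Y$ is analytic near $[0,1]^2$, and (3) holds for infinitely many $k$.

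For large real $\tau$, the Taylor series of $H$ gives an absolutely convergent expansion

$$H(\alpha^\tau,\beta^\tau)=\sum_\chi h_\chi\,\chi^\tau .$$

Here $\chi$ runs over the distinct numbers $\alpha^i\beta^j$, which accumulate only at $0$. If some $h_\chi$ were nonzero, the largest such $\chi$ would dominate and there would be no large zeros. So the function vanishes for large $\tau$, and by analyticity for all $\tau\ge0$.

At $\tau=0$ we have $z=y$. Writing $\gamma=\gamma(y)$, we obtain

$$e\Big(y-(1-\alpha)(a+a')\,\gamma\,\psi\big(\kappa\sqrt{a^2+a'^2}\,|\gamma|\big)\Big)=0$$

for all small nonzero $a,a'$. Differentiating in $a'$ at $a'=-a$ gives

$$de_y\big[\gamma\,\psi(\kappa\sqrt2\,|a|\,|\gamma|)\big]=0 .$$

Expanding in $|a|$ gives $de_y[\gamma|\gamma|^n]=0$ for every $n\ge0$. The $|\gamma_i|$ take distinct nonzero values on distinct tie classes of $F_y$. By the Vandermonde determinant, the vectors $\gamma|\gamma|^n$ span $F_y$.

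**Step 2.** *Under the same hypothesis, with $e$ analytic on $Q$, $e$ vanishes on $(y+F_y)\cap Q$.*

By (1), choose an open ball $U$ around $y$ on which $F_x\supseteq F_y$, small enough that $e$ vanishes at its rest points. For a constant vector $u\in F_y$, Step 1 shows that $\partial_ue$ also vanishes at every rest point of $U$. Iterating, all derivatives of $e$ along $F_y$ vanish at $y$. The set $(y+F_y)\cap Q$ is convex, so the claim follows.

**Step 3.** There are finitely many flats. So there is an open ball $U_0$ around $0$ such that every flat occurring as $F_y$ at a rest point of $U_0$ also occurs along a sequence of rest points $y_n\to0$, possibly constant. Choose such a flat $F$ of largest dimension, with $y_n\in U_0$.

By (1) and maximality, $F_y=F$ at all rest points near $y_n$. Thus the functions $c_i$, for frozen $i$, and $c_i-\sigma c_j$, for tied $i,j$, vanish at those rest points. So does every analytic $e$ that vanishes on the reachable set, by continuity.

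By Step 2 all these functions vanish on $(y_n+F)\cap Q$. Letting $n\to\infty$, they vanish on $F\cap Q$. Hence $F$ is stable and has the required property.

#### Regime (Z)

Absorb the bias factors into the schedule. With $\gamma_i=\langle\partial_i\rho(x),g\rangle$, a step is

$$\mu\leftarrow\beta_1\mu+(1-\beta_1)\gamma,\qquad v\leftarrow\beta_2v+(1-\beta_2)\gamma^2,\qquad x\leftarrow x-\varphi u,\quad u=\mu/\sqrt v .$$

Call coordinate $i$ *awake* if $v_i>0$. Put $c_i=\partial_i\rho(x)/\sqrt{v_i}$ if $i$ is awake, and $c_i=0$ otherwise. On awake coordinates a step gives

$$\frac{v_i'}{v_i}=\beta_2+(1-\beta_2)\langle c_i,g\rangle^2,\qquad u_i'=\frac{\beta_1u_i+(1-\beta_1)\langle c_i,g\rangle}{\sqrt{\beta_2+(1-\beta_2)\langle c_i,g\rangle^2}}.\tag{4}$$

Call a state *clean* if the awake coordinates are exactly those with $\partial_i\rho(x)\ne0$, and $x,u\in F(c)$. A first step with $\varphi=0$ and generic $g$ gives a clean state, because then $x=0$ and $u_i=(1-\beta_1)\langle c_i,g\rangle$. Choose a reachable clean state whose flat $F=F(c)$ has the largest dimension $d$.

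**Step 1.** *Suppose a step from a reachable clean state with flat $F$ has $F(c')\supseteq F$. Then the new state is clean with flat $F$, and the ratios $v_i/v_j$ of tied coordinates are unchanged.*

Sleeping coordinates receive zero gradient. By (4), the ratios are unchanged and $u',x'\in F$. If all sleeping coordinates still have $\partial_i\rho(x')=0$, the state is clean, and maximality gives $F(c')=F$.

Otherwise take one more step, with $\varphi=0$ and signal $sg$, where $g$ is generic for the $\partial_i\rho(x')$ and $s\ne0$ is small. This wakes exactly the sleeping coordinates with $\partial_i\rho(x')\ne0$. Their $c_i''$ have size of order $1/|s|$, so they can be tied only to each other. For them $x_i'=0$ and $u_i''=(1-\beta_1)\langle c_i'',sg\rangle$, so their ties are respected.

By (1), any tie among the previously awake coordinates is already a tie of $c'$, and hence of $F$. By (4) it is respected too. The resulting state is therefore clean, with a flat strictly containing $F$. This contradicts maximality.

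**Step 2.** By (1), Step 1 applies to all steps with small signal and small $\varphi$. Take $\varphi=0$ and signal $sg$, with $g$ generic for $c$. Choose one index $i$ in each tie class.

The corresponding functions $s\mapsto u_i'$ in (4) are linearly independent near $0$. To see this, continue a nontrivial linear relation along the imaginary axis. The term with the largest $|\langle c_i,g\rangle|$ blows up first, since its numerator has nonzero imaginary part, while the other terms stay bounded.

So $u'$ can be placed outside any given proper subspace of $F$. Repeating, we obtain $d$ successive steps with $\varphi=0$ whose directions $u^{(1)},\dots,u^{(d)}$ span $F$.

Keep these signals and let $(\varphi_1,\dots,\varphi_d)$ range over $[0,\delta]^d$. For small $\delta$, continuity and (1) show that Step 1 still applies at each step. The endpoint is a smooth function with values in $F$, and its partial derivatives at $0$ are $-u^{(t)}$. So the endpoints contain an open subset of $F$.

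On that subset the frozen $\partial_i\rho$ vanish, and tied ones satisfy $\partial_i\rho=\sigma\sqrt{v_i/v_j}\,\partial_j\rho$ with constant ratios. Analyticity extends these identities to $F\cap Q$. It also extends the vanishing of any analytic function that vanishes on the reachable set. ∎

### B.2. Theorem II.3

Write $x_i=\sigma_iy_C$ on a tie class $C$. On $F$, the derivative $\partial_C\rho=\sum_{i\in C}\sigma_i\partial_i\rho$ is a positive constant multiple of each $\sigma_i\partial_i\rho$. In regime (E) the multiple is $w_C/w_i$. So the core takes the same steps as the method. Its reachable set spans its parameter space by Proposition II.2, so it is reduced.

If $\rho'\circ P=\rho$ near $0$, this identity holds on the convex set $Q\cap P^{-1}Q'$. When the $w$'s match, $P$ carries runs to runs. This proves sufficiency.

Conversely, let $M$ and $M'$ be reduced and equivalent. Let $F$ be the flat of Proposition II.2 for $M\oplus M'$. By Observation I.2,

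$$\rho(x)=\rho'(x')\quad\text{on }F\cap(Q\times Q').\tag{5}$$

The projection of $F$ to either factor is a flat. It is stable for that factor: the required identities hold near $0$ and extend by analyticity. Both methods are reduced, so both projections are onto. Hence no coordinate is frozen, and each tie class contains at most one coordinate from each method.

Suppose a class consists of a single coordinate, say $i$ of $M$. Then $e_i\in F$, and (5) gives $\partial_i\rho=0$ near $0$, hence on $Q$. The flat $\{x_i=0\}$ is then stable for $M$, a contradiction.

So $F$ is the graph of a signed permutation $P$, and (5) says $\rho'\circ P=\rho$. For matched coordinates this gives $\partial_i\rho=\sigma\,\partial_j\rho'$ on $F$, with neither side identically zero. In regime (E), stability now forces $w_i=w_j'$. In regime (Z) both are zero. ∎

### B.3. Corollary II.4

In terms of channels, LoRA is $\text{const}+\nu\sum_kb_ka_k^\top$, where $\nu=s\eta_A\eta_B$. Consider one LoRA or a sum of two, and let $\nu_k$ be the coefficient of channel $k$. The partial derivatives are $\nu_ke_ia_k^\top$ and $\nu_kb_ke_j^\top$. Let $F$ be the smallest stable flat.

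Freezing the channels that start at zero gives a stable flat, so they are frozen in $F$. Suppose $a_k\ne0$ at the start. The matrices $e_ia_k^\top$ are then independent, so the coordinates of $b_k$ are neither frozen nor tied to each other. Thus $b_k$ takes every value on $F$, and by the same argument so does $a_k$. The case $b_k\ne0$ is symmetric.

A coordinate of $b_k$ cannot be tied to a coordinate of $a_l$. That would make $e_ia_k^\top$ a multiple of $b_le_j^\top$ for all values of $a_k$, which is impossible for $n\ge2$.

A tie of sign $\sigma$ between coordinates of $b_k$ and $b_l$ forces $a_k=\sigma\lambda a_l$ on $F$ for some $\lambda>0$. Nonzero coordinate functions on a flat are proportional only with ratio $\pm1$. Comparing linear parts therefore gives $\lambda=1$ and ties all of $a_k$ to $a_l$. The symmetric argument gives $b_k=\sigma b_l$, and it also handles a tie that begins between $a_k$ and $a_l$.

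Thus $F$ freezes the zero channels and identifies some whole channels up to sign, and it imposes nothing else. Identified channels agree up to sign at the start. So a simple start is reduced, and Theorem II.3 gives (c).

Now take the sum of two LoRAs. Let a class $C$ of identified channels contain $r_C$ channels of the first and $r_C'$ of the second. On $F$,

$$\rho-\rho'=\text{const}+\sum_C(\nu r_C-\nu'r_C')\,b_Ca_C^\top ,$$

where the pairs $(b_C,a_C)$ vary independently. Equivalence forces $\nu r_C=\nu'r_C'$ for every $C$.

In (a) this gives $r_C=r_C'$. In (b) it gives $r_C=r_C'=1$ and $\nu=\nu'$, after which stability matches the $w$'s. The converses follow by deleting zero channels and permuting the others with signs. ∎

### B.4. Theorem III.2

That (c) implies (a) is immediate.

**(a) implies (b).** Work in the sum $M\oplus M'$, with position $x=(q,q')$. Replace the momentum by $y=x-\frac{\alpha}{1-\alpha}\mu$. A step becomes

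$$y^+=y-\frac{\nabla f_g(x)}{1-\alpha},\qquad x^+=y^++\alpha(x-y^+).$$

Let $\mathcal I$ be the space of analytic functions $E(x,y)$ vanishing at all reachable states. Fix a reachable $(x,y)$ and put $y_s=y+s\nabla f_g(x)$. One suitable signal followed by zeros shows that

$$E\big(y_s+\xi(x-y_s),\,y_s\big)=0$$

for $E\in\mathcal I$, all $s$, and $\xi=\alpha,\alpha^2,\dots$. These values accumulate at $0$, so the identity holds for all real $\xi$. Differentiating at $(s,\xi)=(0,1)$ shows that $\mathcal I$ is preserved by the vector fields

$$C=\langle x-y,\nabla_x\rangle,\qquad K_f=\langle\nabla f(x),\nabla_y\rangle\quad(f=f_g).$$

For any functions $f,h$ of $x$, direct computation gives

$$D_f:=[C,K_f]=\langle\nabla f,\nabla_x\rangle+\langle\nabla^2f\,(x-y),\nabla_y\rangle,\qquad[D_f,K_h]=K_{\Gamma(f,h)} .$$

By induction, $\mathcal I$ is preserved by $K_f$ and $D_f$ for $f=W_\rho(q)+W_{\rho'}(q')$ and every word $W$.

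Put $e_W=W_\rho(q)-W_{\rho'}(q')$. By (a), $e_W\in\mathcal I$ when $W$ is a leaf. If $W$ has subtrees $W_1,W_2$, then $e_W=D_fe_{W_2}$, where $f$ is the function attached to $W_1$. So every $e_W$ lies in $\mathcal I$. Evaluating at the start gives (b).

**(b) implies (c).** Multiply the signal by a variable $s$. Call a formal power series in $s$ *universal* if each coefficient is a linear combination of bracket words that does not depend on the method.

We show by induction that $\mu_t=\nabla S(q_{t-1})$ for a universal series $S=O(s)$. For $t=1$ take $S=sf_{g_1}$. Given $S$, solve

$$\partial_\tau S^\tau=\tfrac12\Gamma(S^\tau,S^\tau),\qquad S^0=S,$$

order by order in $s$. The solution is universal.

Let $x(\tau)$ be the formal solution of $\dot x=-\nabla S^\tau(x)$ with $x(0)=q_{t-1}$. Then

$$\frac d{d\tau}\nabla S^\tau(x(\tau))=\nabla\partial_\tau S^\tau-\nabla^2S^\tau\,\nabla S^\tau=0 .$$

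So $x(\tau)=q_{t-1}-\tau\mu_t$ and $\mu_t=\nabla S^{\varphi_t}(q_t)$. The series for the next step is $\alpha S^{\varphi_t}+sf_{g_{t+1}}$, which completes the induction.

For a universal series $h$ we have $\frac d{d\tau}h(x(\tau))=-\Gamma(S^\tau,h)(x(\tau))$. Integrate this identity repeatedly. Each iteration gains a power of $s$, so $h(q_t)$ equals a universal series evaluated at $q_{t-1}$.

Descending to $t=0$, the Taylor series of $f_g(q_t)$ in $s$ is a universal series evaluated at $q_0$. By (b) it is the same for both methods. The weights are analytic in $s\in\mathbb R$, so they agree at $s=1$. ∎

### B.5. Theorem IV.2

The bracket of $\tfrac12\langle q,Sq\rangle$ and $\tfrac12\langle q,Tq\rangle$ is $\langle q,(S\circ T)q\rangle$. So, given $\pi$, all words with at least two leaves agree at the start. Single leaves agree because both methods start at $\theta_0$. Theorem III.2 gives equivalence.

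Conversely, by Theorem III.2 we may assume equivalence at $\alpha=0$. A step is then $q\mapsto(I-H_g)q$. For a block-diagonal symmetric matrix $S=S_1\oplus S_2$, put

$$\Delta_S(q,q')=\langle q,S_1q\rangle-\langle q',S_2q'\rangle .$$

Let $\mathcal N$ be the space of those $S$ for which $\Delta_S$ vanishes on the reachable set of the sum. Let $\tilde J$ be the Jordan algebra generated by the matrices $H=H_g\oplus H'_g$.

If $\Delta_S$ is constant on the reachable set, then $\Delta_{(I-sH)S(I-sH)}$ takes the same constant value there for every $s$. Comparing powers of $s$ gives

$$H\circ S\in\mathcal N,\qquad HSH\in\mathcal N.\tag{6}$$

Equivalence makes $\Delta_H$ constant, so (6) gives $H^l\in\mathcal N$ for all $l\ge2$. A symmetric matrix is a linear combination of these powers, so $H\in\mathcal N$.

Next, $L_{H^2}S=2L_H^2S-HSH$. By (6) and polarisation, $\mathcal N$ is preserved by $L_X$ for all Jordan monomials $X$ of degree at most two in the generators. Every monomial of higher degree has the form $(X\circ Z)\circ Y$. So A.3 and induction extend this to all monomials. Since $\mathcal N$ contains the generators, $\tilde J\subseteq\mathcal N$.

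The projections of $\tilde J$ to $J$ and $J'$ are surjective homomorphisms. If $S\oplus0\in\tilde J$, then $S^2\oplus0\in\mathcal N$, so $Sq=0$ for every reachable $q$. The span of the reachable points contains each $H_{g_1}\cdots H_{g_l}q_0$, as one sees by scaling the signals separately and extracting a coefficient. Minimality gives $S=0$. The same argument applies to the other block.

Thus $\tilde J$ is the graph of an isomorphism $\pi$ with $\pi(H_g)=H_g'$. Evaluating $\Delta$ at the start gives $\omega'\circ\pi=\omega$. ∎

### B.6. Theorem IV.3

**No listed ideal gives rigidity.** Let $M'$ be an equivalent minimal quadratic method, with $\tilde J\cong J$ as above. We claim that

$$\langle q_0,H_{g_1}\cdots H_{g_l}q_0\rangle=\langle q_0',H'_{g_1}\cdots H'_{g_l}q_0'\rangle\qquad(l\ge1).\tag{7}$$

By A.1, a product of elements of $\tilde J$ is a sum of products taken within single simple ideals. Only the symmetric part of each product contributes to (7). Whenever that part lies in $\tilde J$, it contributes equally to both sides. By A.2, this settles all ideals other than spin factors.

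In a spin factor, every product is a linear combination of $e$ and products of distinct $P_i$. Products of two or three distinct generators are antisymmetric, which settles $k\le3$.

For $k=4$ there remains $T=P_1P_2P_3P_4$, which anticommutes with every $P_i$. Purity says that $eq_0$ is fixed by some $\sum_it_iP_i$ with $\sum_it_i^2=1$. This matrix anticommutes with $T$, so $\langle q_0,Tq_0\rangle=0$. The same holds in $M'$, where $\omega'$ is also pure. This proves (7).

By (7), the spanning families $H_{g_1}\cdots H_{g_l}q_0$ and $H'_{g_1}\cdots H'_{g_l}q_0'$ have the same Gram matrix. They also have the same inner products with their starting points. The induced isometry $U$ satisfies $UH_g=H_g'U$ and $Uq_0=q_0'$. Hence $\rho'\circ U=\rho$.

**A listed ideal gives an exotic disguise.** Put $a=\omega(e)$, which is positive by minimality. Rotate the generators so that $\omega(P_1)=p\in[0,a]$ and $\omega(P_i)=0$ for $i\ge2$.

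We construct two systems of $k$ anticommuting symmetric involutions, each with a vector $u$ giving these values. They will differ in the value of a fourfold product $T$. Such systems exist for every $k$, for instance as tensor products of $2\times2$ reflections.

- *Case $k\ge5$.* Take $T=P_2P_3P_4P_5$, a symmetric involution commuting with $P_1$. Choose a joint eigenvector. Changing the signs of $P_1$ and $P_2$ lets us prescribe both eigenvalues. The expectations of $P_2,\dots,P_k$ vanish, because these matrices anticommute with $P_1$.

  Take the direct sum of two such systems, with $P_1$-eigenvalues $\pm1$, squared vector norms $(a\pm p)/2$, and a common $T$-eigenvalue. This gives the required values, and $\langle u,Tu\rangle$ can be either $a$ or $-a$.

- *Case $k=4$ and $p<a$.* Take $T=P_1P_2P_3P_4$ and $\tau=\pm\sqrt{a^2-p^2}$. The symmetric involution $S=(pP_1+\tau T)/a$ anticommutes with $P_2$. So it has a fixed vector $u$ with $|u|^2=a$.

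  The identity $\langle u,Xu\rangle=\langle u,(X\circ S)u\rangle$ gives the required values, and $\langle u,Tu\rangle=\tau$.

In either case, one of the two values differs from $\langle q_0,Tq_0\rangle$. Replace the range of $e$, its generators and the vector $eq_0$ by that system. Leave the other ideals unchanged.

This represents $J$ on a new space with the same functional $\omega$. The images of the $H_g$ define a quadratic method, which is equivalent to $M$ by Theorem III.2. Passing to its minimal version changes no expectation of a product.

An isometry between the two methods would intertwine the $H_g$, hence all of $J$, and would preserve the expectation of $T$. So none exists.

**LoRA.** Stack the rescaled factors $B$ and $A^\top$ into an $(m+n)\times r$ matrix. The Hessians act by left multiplication, and they are spanned by $X_{ij}=E_{ij}+E_{ji}$ with $i\le m<j$.

For distinct $i,j,l$ we have $2X_{ij}\circ X_{il}=X_{jl}$, which produces every off-diagonal generator. The squares $X_{ij}^2=E_{ii}+E_{jj}$ then span the diagonal matrices, because $m+n\ge3$. The resulting algebra is simple and acts nontrivially on the span defining the minimal version, so it acts faithfully there. It is not a spin factor. ∎

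### B.7. Proposition IV.4

A plain SGD step is $(b,a)\mapsto(b-g\bar a,\ a-\bar bg)$. With $z=ba$ and $R=|a|^2+|b|^2$, expansion gives

$$z^+=z-Rg+g\bar zg,\qquad R^+=R(1+|g|^2)-4\langle g,z\rangle .$$

This recursion involves only $(z,R)$, and both starts have $(z,R)=(0,1)$. So they are equivalent under plain SGD. The Hessians are $H_g(b,a)=(g\bar a,\bar bg)$, so both starts are minimal. Theorems IV.2 and III.2 extend the equivalence to every momentum and schedule.

Suppose the diffeomorphism $h$ exists. It fixes the origin, the only point where $D\rho=0$. It also preserves the fibre $\{ba=0\}$. After the origin is removed, that fibre has two components, the two punctured axes, and $h$ exchanges them.

The differential of $h$ at the origin therefore has the form $(b,a)\mapsto(L_1a,L_2b)$. Comparing second-order terms in $\rho\circ h=\rho$ gives

$$ba=(L_1a)(L_2b).$$

Put $c=L_2(1)$. Setting $b=1$ gives $L_1a=ac^{-1}$. Setting $a=1$ then gives $L_2b=cb$. Hence $ba=ab$ for all quaternions, a contradiction.

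Finally, both starts are reduced for Adam. At $(0,1)$ the four $b$-derivatives are independent, so $b$ takes every value on any stable flat. The four $a$-derivatives are then independent somewhere on that flat. No $a$-coordinate is tied to a $b$-coordinate, because at the start only the $a$-derivatives vanish. The start $(1,0)$ is symmetric.

By Theorem II.3, equivalence under Adam would supply an affine $h$, which we have just excluded. ∎
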